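# The Minimax Cost of Learning Dynamic Linear Policies from Spatio-temporal Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must one experiment on $n$ interfering units to learn a good $M$-period treatment policy? We study this question in the sequential low-order interaction model of Zhou, Imai, Lyall and Papadogeorgou (2026). Outcomes are bounded, the network is unknown, effects may vary arbitrarily over time, and treatments at lag $m$ interact up to a known order $\beta_m$. Let $B=\sum_m\beta_m$. Under independent fair-coin assignment, order $n^B$ periods are necessary. For a time-invariant linear rule in $d\ge2$ covariates, we show that the best experiment needs $n^{\alpha_d(B)}$ periods in the worst case, where
$$\alpha_d(B)=(d-1)\bigl\{1-(1-1/d)^B\bigr\}.$$
If each lag has its own rule, the exponent is $\sum_m\alpha_d(\beta_m)$. Both results hold for fixed $d$ and $B$, up to factors polylogarithmic in $n$ and in the size of a finite covariate space. The lower bounds apply to every adaptive design and every learner. The upper bounds use a new multiscale design and allow covariates to respond to treatment. For time-invariant rules, the design also requires that covariates stay spread relative to a known distribution and, if treatments interact within a period, that the model hold for unit-wise mixtures of rules.

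## 1 Introduction

The sample size needed to learn a treatment rule from independent units is well understood. It is proportional to the VC dimension of the policy class (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Much less is known when decisions are dynamic (Murphy, 2003), or when the treatment of one unit affects the others (Viviano, 2025; Zhang and Imai, 2023).

Zhou et al. (2026) handle both complications with a single time series of $n$ arbitrarily connected units. They assume that, at each of $M$ lags, the value of continuing with a policy is a polynomial of degree $\beta_m$ in the treatments at that lag. With independently assigned treatments, they obtain a regret bound of order $n^B/\sqrt T$ from $T$ periods, where $B=\sum_m\beta_m$. Every additional lag and every additional order of interaction thus contributes another power of $n$. They name this growth with the horizon as a limitation and leave its stabilization open.

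This raises a basic question. How much of that cost is intrinsic, and how much comes from the way the data were collected?

In this paper, we answer the question for linear treatment rules in $d$ covariates, the class on which Zhou et al. focus. We let the analyst choose the assignment mechanism (Section 2). We construct a design whose weights are exactly unbiased for every policy in the class (Section 3). We then show that no design and learner improve on the resulting regret by more than logarithmic factors (Section 4). For fixed $d\geq2$ and $B$, the minimax regret is $\min\{1,(n^\alpha/T)^{1/2}\}$ up to such factors, with $\alpha$ given in Table 1 and
$$\alpha_d(B)=\sum_{j=1}^B(1-1/d)^j=(d-1)\{1-(1-1/d)^B\}.$$

| Assignment | Policies | Exponent $\alpha$ | $d=2$, $M=4$, $\beta_m=2$ |
|---|---|---|---|
| Independent fair coins | Either class | $B$ | $8$ |
| Best design | One rule per lag | $\sum_m\alpha_d(\beta_m)$ | $3$ |
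| Best design | Time-invariant rule | $\alpha_d(B)$ | $255/256$ |

*Table 1. All rows assume bounded outcomes, a finite covariate space and the low-order model. The upper bound in the last row also uses Assumptions 3 and 4.*

For a time-invariant rule, lags and interactions enter only through their total $B$, and their marginal cost decays geometrically. The exponent stays below $d-1$, whereas without the low-order model it equals $d$. If the rule may change at every lag, growth with the horizon is unavoidable under any design.

**Related Literature.** Low-order outcome models were developed by Yu et al. (2022) and Cortez-Rodriguez et al. (2023). Zhang and Imai (2023) and Zhou et al. (2026) use them for policy learning under independent assignment. The latter paper is the closest to ours, and we adopt its model and estimand.

A recent literature studies minimax estimation of a given causal effect over all designs on a known network (Kandiros et al., 2026; Karwa and Airoldi, 2026). Wang et al. (2026) and Gleich et al. (2026) learn allocations adaptively when the network is unknown but the outcome model is stable over time. Van Doornmalen et al. (2026) determine the noisy query complexity of learning a low-degree polynomial uniformly over the whole cube. Switchback experiments handle carryover by holding an assignment for several periods (Bojinov et al., 2023). In our problem the coefficients are unrestricted over time, and the rate is set by the geometry of the policy class.

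When $B=1$, the quantity $n^{1-1/d}$ is the square of the discrepancy of halfspaces (Alexander, 1990; Matoušek, 1995). Related first-order quantities govern private halfspace counting and linear queries (Muthukrishnan and Nikolov, 2012; Edmonds et al., 2020), and Hatami et al. (2020) prove polynomial lower bounds of this type in communication complexity. Our contribution is the case $B\ge2$. Multiplying first-order bounds there gives the exponent $B(1-1/d)$, which exceeds the true exponent $\alpha_d(B)$.

We use several standard devices: the Fourier method of discrepancy theory (Beck and Chen, 1987), dyadic decomposition of prefixes (Dwork et al., 2010), polarization of polynomials on the cube (Aaronson et al., 2016), and Catoni's (2012) mean estimator. To our knowledge, the design built on Lemma 3 and the nested construction of Lemma 6 are new.

## 2 The Problem Formulation

### 2.1 Spatio-Temporal Experiments

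There are $n\ge2$ units and $T\ge M$ periods. In period $t$ we observe covariates $X_t=(X_{t1},\dots,X_{tn})$ with $X_{ti}\in\mathbb R^d$, assign treatments $W_t\in\{-1,1\}^n$, and observe outcomes $Y_{t1},\dots,Y_{tn}$ with average $\bar Y_t$.

Potential outcomes and potential covariates are fixed. Outcomes may depend on all current and past treatments of all units, and covariates on all past treatments. Let $H_t$ be the history through period $t$, including $X_{t+1}$. For a possible history $h$, let $h^w$ be the history one period later if $w$ is assigned.

A *design* chooses each $W_t$ from $H_{t-1}$ and the analyst's own random numbers. Treatments may be dependent across units and over time. A *learner* maps the data and those random numbers to a policy.

### 2.2 Policies and their Value

A *rule* $\pi$ maps a covariate vector to $\{-1,1\}$, and $\pi(X_t)$ is the resulting assignment vector. The *linear class* consists of the rules that treat exactly when $\gamma_0+\sum_{c=1}^d\gamma_cx_c>0$, for some $\gamma\in\mathbb R^{d+1}$.

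Period $t-m+1$ is *lag $m$* for the outcome at time $t$. For possibly randomized rules $\tau_1,\dots,\tau_M$, define recursively
$$Q_t(H_t)=\bar Y_t,\qquad Q_t^{\tau_1,\dots,\tau_m}(h)=\mathbb E_{w\sim\tau_m}\,Q_t^{\tau_1,\dots,\tau_{m-1}}(h^w).$$
Here $h$ is a history through period $t-m$, and $\tau_m$ is applied to the latest covariates in $h$. With $T_M=T-M+1$, the value of a policy $\boldsymbol\pi=(\pi_1,\dots,\pi_M)$ is
$$V(\boldsymbol\pi)=\frac1{T_M}\sum_{t=M}^TQ_t^{\boldsymbol\pi}(H_{t-M}).$$

Given a class of rules $\Pi$, we consider two policy classes $\mathcal P$. The *time-invariant* class is $\{(\pi,\dots,\pi):\pi\in\Pi\}$, and the *lag-specific* class is $\Pi^M$. The regret of $\hat{\boldsymbol\pi}$ is $R(\hat{\boldsymbol\pi})=\max_{\boldsymbol\pi\in\mathcal P}V(\boldsymbol\pi)-V(\hat{\boldsymbol\pi})$.

## 3 Policy Evaluation

### 3.1 Assumptions

**Assumption 1 (Outcomes and covariates).** All potential outcomes lie in $[-1,1]$. All potential covariate vectors lie in a known finite set $\mathcal X$.

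We identify rules that agree on $\mathcal X$. Sauer's lemma then gives $\log|\Pi|\le(d+1)\log(e|\mathcal X|)$ for the linear class. Fix known orders $\beta_1,\dots,\beta_M\ge1$ and put $B=\sum_m\beta_m$.

**Assumption 2 (Sequential low-order model).** For all $t\ge M$, $m\le M$, possible histories $h$ through period $t-m$, and $\tau_1,\dots,\tau_{m-1}\in\Pi$, the function $w\mapsto Q_t^{\tau_1,\dots,\tau_{m-1}}(h^w)$ is a polynomial of degree at most $\beta_m$.

This is Assumption 4 of Zhou et al. (2026), averaged over units. It suffices for the lag-specific class. The next two assumptions are used only for the time-invariant class.

A *mixture* of a list of rules is the randomized rule under which each unit independently follows a uniformly chosen member of the list.

**Assumption 3 (Mixtures).** Assumption 2 holds when each $\tau_k$ is a mixture of at most $\beta_k$ rules from $\Pi$.

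If $\beta_1=\dots=\beta_{M-1}=1$, Assumption 3 is the same as Assumption 2. It also holds whenever covariates do not respond to treatment and each outcome has degree at most $\beta_m$ in the treatments at lag $m$.

**Assumption 4 (Spread covariates).** There are a known distribution $P$ on $\mathcal X$ and a known $\sigma\ge1$ such that every possible $X_t$ and all $\pi,\pi'\in\Pi$ satisfy
$$\#\{i:\pi(X_{ti})\ne\pi'(X_{ti})\}\le\sigma\{1+nP(\pi\ne\pi')\}.$$

Known covariates that are constant over time satisfy this with $\sigma=1$ and $P$ their empirical distribution, whatever their configuration. More generally, suppose each unit's covariate vector always belongs to a known list of at most $k$ values. This covers fixed characteristics combined with a lagged treatment and a bounded lagged count. Then the assumption holds with $\sigma=k$, where $P$ draws a unit uniformly and then a value from its list.

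### 3.2 The multiscale pencil design

Let $\ell=\lceil\log_2n\rceil+1$. Call a set of rules a *pencil* if it can be ordered so that, at each $x\in\mathcal X$, the decision changes at most once along the order. A single rule is a pencil. So is the set of linear rules obtained as $\gamma$ moves along a line.

**Lemma 1 (Pencil covers).** *Let $\Pi$ be the linear class with $d\geq2$ and $\kappa=d-1$, or any class of VC dimension at most $v$ with $\kappa=v\geq1$. Let $P$ be a distribution on $\mathcal X$ and let $\epsilon\in[1/n,1]$. There are at most $C_\Pi(\ell/\epsilon)^\kappa$ pencils in $\Pi$ whose union contains, for each $\pi\in\Pi$, a rule $\pi'$ with $P(\pi\neq\pi')\le\epsilon$. The constant $C_\Pi\geq1$ depends only on $d$ or $v$.*

From now on, $\Pi$ and $\kappa$ are as in Lemma 1. Let $\mathbb V$ be the space of formal linear combinations of rules. For $\nu=\sum_\pi c_\pi\pi\in\mathbb V$ and covariates $X$, put
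$$\nu[X]=\sum_\pi c_\pi\,(1,\pi(X))\in\mathbb R^{n+1}.$$
A *probe* is a random vector $Z\in\{-1,1\}^n$. A weight $K(\nu)$ *represents* $\nu$ if $\mathbb E[K(\nu)\,(1,Z)]=\nu[X]$.

**Lemma 2 (Two probes).** *Fix $X$.*

*(a) The coin probe, with $Z$ uniform on the cube, represents every difference $\pi-\pi'$. The weight has second moment $4\,\#\{i:\pi(X_i)\ne\pi'(X_i)\}$.*

*(b) For each pencil $L$ there is a pencil probe that represents every $\pi\in L$. The weight is bounded by $3\ell$.*

The two probes have different costs. Guessing a pencil that approximates a rule to within $k$ units costs a factor of about $(n/k)^\kappa$ in variance, but one guess serves any number of lags and interactions. Correcting an error of $k$ units with coins costs a factor of about $k$ each time.

We balance these costs at $B$ scales. Put $\theta=\kappa/(\kappa+1)$ and $n_j=n^{\theta^j}$. Since $\kappa(1-\theta^j)=\sum_{l=1}^j\theta^l$,
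$$(n/n_j)^\kappa\prod_{l=j+1}^Bn_l=n^{\alpha_{\kappa+1}(B)}\qquad\text{for every }j=0,\dots,B.\tag{1}$$

For $1\le j\le B$, let $\mathcal L_j$ be the collection of pencils given by Lemma 1 for $P$ and $\epsilon=n_j/n$. For each $\pi$, fix a pencil $L_j(\pi)\in\mathcal L_j$ and a rule $\pi^{(j)}\in L_j(\pi)$ with $P(\pi\ne\pi^{(j)})\le n_j/n$. Let $\mathcal L_0$ consist of one dummy element $L_0(\pi)$, and put $\pi^{(B+1)}=\pi$. A *level-$l$ difference* is an element $\pi^{(k)}-\pi^{(l)}$ of $\mathbb V$ with $k>l$.

**Lemma 3 (Multiscale expansion).** *For each $\pi\in\Pi$,*
$$\pi^{\otimes B}=\sum_{J\subseteq[B]}\ \sum_{\nu\in\mathcal T_J(\pi)}\nu_1\otimes\dots\otimes\nu_B,$$
*where $\mathcal T_J(\pi)$ is a list of $(B-|J|)!$ terms. In each term with $|J|=j$, we have $\nu_b=\pi^{(j)}$ for all $b\in J$. The other factors are one difference of each level $j+1,\dots,B$.*

By (1), every term of this expansion has the same cost. Partition the *slots* $[B]$ into sets $I_1,\dots,I_M$ with $|I_m|=\beta_m$. An *episode* lasts $M$ periods and runs as follows.

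1. Draw $J\subseteq[B]$ uniformly, and then draw $L$ uniformly from $\mathcal L_{|J|}$.
2. At lag $m$, observe the covariates and draw independent probes $Z_b$ for $b\in I_m$. Use the pencil probe of $L$ if $b\in J$, and the coin probe otherwise.
3. Draw a nonempty set $A_m\subseteq I_m$ uniformly. Each unit independently picks a uniform $b\in A_m$ and takes its treatment from $Z_b$.

Steps 2 and 3 are carried out for $m=M,\dots,1$. For $A\subseteq I_m$, let $c_A=(-1)^{\beta_m-|A|}|A|^{\beta_m}/\beta_m!$, and put $\omega_m=(2^{\beta_m}-1)c_{A_m}$. With $K_b$ the weights of probe $Z_b$, the weight of the time-invariant policy $\pi$ is
$$\rho(\pi)=2^B\,|\mathcal L_{|J|}|\,\mathbb 1\{L=L_{|J|}(\pi)\}\prod_{m=1}^M\omega_m\sum_{\nu\in\mathcal T_J(\pi)}\prod_{b=1}^BK_b(\nu_b).\tag{2}$$

For the lag-specific class, we run a separate one-period episode at each lag $m$. It has $\beta_m$ slots and takes $P$ to be the empirical distribution of the current covariates. If $\rho_m$ is its weight (2), we put $\rho(\boldsymbol\pi)=\prod_m\rho_m(\pi_m)$. Define
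$$\Gamma(B,\sigma)=C_\Pi\,\ell^\kappa\,(1500\,\sigma B^2\ell^2)^B\;n^{\alpha_{\kappa+1}(B)}.$$

**Theorem 1 (Unbiased weights).** *Consider an episode occupying periods $t-M+1,\dots,t$ and starting from any possible history $h$. For all $\boldsymbol\pi\in\mathcal P$,*
$$\mathbb E[\rho(\boldsymbol\pi)\bar Y_t]=Q_t^{\boldsymbol\pi}(h)\qquad\text{and}\qquad\mathbb E[\rho(\boldsymbol\pi)^2]\le\Gamma$$
*in each of the following cases.*

*(a) $\mathcal P$ is time-invariant, Assumptions 1–4 hold, and $\Gamma=\Gamma(B,\sigma)$.*

*(b) $\mathcal P$ is lag-specific, Assumptions 1 and 2 hold, and $\Gamma=\prod_m\Gamma(\beta_m,1)$.*

The proofs for this section are in Appendix A.

### 3.3 Estimator of the policy value

The value averages over all windows of length $M$, so we start episodes at random times. In each period, independently with probability $1/M$, we abandon any running episode and start a new one. When no episode is running, treatments are assigned by fair coins.

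Let $E_t$ be the event that an episode starts in period $t-M+1$ and is completed. Its probability is $p=M^{-1}(1-1/M)^{M-1}\ge1/(eM)$. Let $\rho_t$ be the weight of that episode, and put $G_t(\boldsymbol\pi)=p^{-1}\mathbb 1_{E_t}\rho_t(\boldsymbol\pi)\bar Y_t$. The estimator is
$$\hat V(\boldsymbol\pi)=\frac1{\lambda T_M}\sum_{t=M}^T\varphi\bigl(\lambda G_t(\boldsymbol\pi)\bigr),\qquad\lambda=\sqrt{\frac{2\log(2|\mathcal P|)}{e\,\Gamma\,T_M}},$$
where $\varphi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$.

## 4 Policy learning

### 4.1 Regret analysis

Let $\hat{\boldsymbol\pi}$ maximize $\hat V$ over $\mathcal P$.

**Theorem 2 (Regret bound).** *In either case of Theorem 1, with the corresponding $\Gamma$,*
$$\mathbb E\,R(\hat{\boldsymbol\pi})\le2\,\mathbb E\max_{\boldsymbol\pi\in\mathcal P}\bigl|\hat V(\boldsymbol\pi)-V(\boldsymbol\pi)\bigr|\le2M\sqrt{\frac{2e\,\Gamma\log(2|\mathcal P|)}{T_M}}.$$

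The proof is in Appendix B. For time-invariant linear rules with fixed $d$ and $\sigma$, we have $\Gamma\le n^{d-1+o(1)}$ whenever $B=o(\log n/\log\log n)$. For time-invariant rules from any class of VC dimension $v$, the exponent is at most $\alpha_{v+1}(B)<v$.

### 4.2 Minimax optimality

The next theorem shows that the exponents for linear rules cannot be improved, even for ordinary covariate configurations.

**Theorem 3 (Lower bound).** *Fix $d\ge2$, $M$ and $\beta_1,\dots,\beta_M$, and let $\Pi$ be the linear class. Put $\alpha=\alpha_d(B)$ for the time-invariant class and $\alpha=\sum_m\alpha_d(\beta_m)$ for the lag-specific class. There is a constant $c>0$, depending only on $d$ and $B$, such that the following holds for all sufficiently large $n$.*

*Draw the covariates of the $n$ units independently and uniformly from $[0,1]^d$, and hold them constant over time. With probability at least $0.9$ over this draw, for every $T\ge M$, every design and every learner, there are potential outcomes satisfying Assumptions 1–4 with $\sigma=1$ for which*
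$$\mathbb E\,R(\hat{\boldsymbol\pi})\ge c\min\Bigl\{1,\sqrt{n^\alpha/T_M}\Bigr\}.$$
*The design and learner may know the covariates, and the learner may return any sequence of $M$ assignment vectors.*

For these covariates $|\mathcal X|=n$. Since regret never exceeds 2, Theorems 2 and 3 give the following.

**Corollary 1 (Minimax rate).** *For the covariates in Theorem 3, the minimax expected regret under Assumptions 1–4, over all designs and learners, lies between $c$ and $(\log n)^C$ times $\min\{1,\sqrt{n^\alpha/T_M}\}$. The constants depend only on $d$ and $B$.*

The proof of Theorem 3 uses only rules of the form $x_d>\gamma_0+\sum_{c<d}\gamma_cx_c$. These have VC dimension $d$ (Wenocur and Dudley, 1981). Hence, for $v\ge2$, the worst-case exponent over time-invariant classes of VC dimension $v$ lies between $\alpha_v(B)$ and $\alpha_{v+1}(B)$.

We close with two elementary benchmarks.

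**Proposition 1 (Benchmarks).** *Fix $d$, $M$ and the orders, and let $n\ge B$. Let the covariates be constant over time, in general position, and distinct in their last coordinate. Let $\Pi$ be the linear class.*

*(a) Suppose all treatments are independent fair coins. For either policy class, every learner has expected regret at least $c\min\{1,\sqrt{n^B/T_M}\}$ for some potential outcomes satisfying Assumptions 1–4.*

*(b) Suppose Assumptions 2 and 3 are dropped. For the time-invariant class, the minimax regret over all designs is $\min\{1,\sqrt{n^d/T_M}\}$, up to constants and a factor $\sqrt{\log n}$.*

Under fair coins, the weights of Zhou et al. (2026) have second moment $\prod_m\sum_{k\le\beta_m}\binom nk$, which is of order $n^B$. So the proof of Theorem 2 attains the rate in (a) up to a logarithmic factor. No change of estimator can lower that exponent, and the gain in Theorem 2 comes from the design. The proofs for this subsection are in Appendix C.

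## 5 Conclusion

We have determined the power of $n$ that governs experiments for learning linear policies under sequential low-order interference. When one rule is deployed throughout the horizon, the exponent converges to $d-1$ as lags and interactions are added. When the rule may change at every lag, the exponents of the lags add.

The results concern worst-case growth in $n$. Our constants grow quickly with $B$, and we have not assessed performance at small $n$. Three questions remain open. First, we do not know whether Assumptions 3 and 4 can be removed for time-invariant rules. Second, there is a gap between $\alpha_v(B)$ and $\alpha_{v+1}(B)$ for general VC classes. Third, the design requires known upper bounds on the orders of interaction, and it would be useful to adapt to them.

## References

- Aaronson, S., A. Ambainis, J. Iraids, M. Kokainis, and J. Smotrovs (2016). Polynomials, quantum query complexity, and Grothendieck's inequality. arXiv:1511.08682.
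- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.
- Athey, S. and S. Wager (2021). Policy learning with observational data. *Econometrica* 89.
- Beck, J. and W. Chen (1987). *Irregularities of Distribution*. Cambridge University Press.
- Bojinov, I., D. Simchi-Levi, and J. Zhao (2023). Design and analysis of switchback experiments. *Management Science* 69.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Cortez-Rodriguez, M., M. Eichhorn, and C. L. Yu (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.
- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14.
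- Dwork, C., M. Naor, T. Pitassi, and G. Rothblum (2010). Differential privacy under continual observation. *STOC*.
- Edmonds, A., A. Nikolov, and J. Ullman (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Gleich, A., E. Laber, and A. Volfovsky (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.
- Hatami, H., K. Hosseini, and S. Lovett (2020). Sign rank vs discrepancy. *CCC*.
- Haussler, D. and E. Welzl (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry* 2.
- Kandiros, V., C. Harshaw, and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V. and E. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
- Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.
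- Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13.
- Murphy, S. (2003). Optimal dynamic treatment regimes. *JRSS B* 65.
- Muthukrishnan, S. and A. Nikolov (2012). Optimal private halfspace counting via discrepancy. *STOC*.
- van Doornmalen, J., M. Molina, V. Verdugo, and J. Verschae (2026). Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.
- Viviano, D. (2025). Policy targeting under network interference. *Review of Economic Studies* 92.
- Wang, X., H. Bastani, O. Bastani, and Z. Ren (2026). Learning to target with network interference. arXiv:2605.27794.
- Wenocur, R. and R. Dudley (1981). Some special Vapnik–Chervonenkis classes. *Discrete Mathematics* 33.
- Yu, C. L., E. Airoldi, C. Borgs, and J. Chayes (2022). Estimating the total treatment effect in randomized experiments with unknown network structure. *PNAS* 119.
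- Zhang, Y. and K. Imai (2023). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.
- Zhou, L., K. Imai, J. Lyall, and G. Papadogeorgou (2026). Dynamic policy evaluation and learning with spatio-temporal data. arXiv:2609.15718.

---

# Supplementary Appendix

## A Properties of the design

### A.1 Proof of Lemma 1

We use the ε-net theorem of Haussler and Welzl (1987). For a set system of VC dimension $v'$, any distribution $P$ and any $\epsilon\in(0,1]$, some set of $O(v'\epsilon^{-1}\log(2/\epsilon))$ points meets every member of probability greater than $\epsilon$.

The disagreement sets $\{\pi\ne\pi'\}$ have VC dimension at most a constant times that of $\Pi$. So there is a nonempty $S\subseteq\mathcal X$ of size $r\le C\ell/\epsilon$ such that any two rules agreeing on $S$ satisfy $P(\pi\ne\pi')\le\epsilon$. It suffices to find pencils that together realize every pattern of $\Pi$ on $S$.

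For a class of VC dimension at most $v$, there are at most $(r+1)^v$ patterns. Take one single-rule pencil for each.

For the linear class, each pattern $y\in\{-1,1\}^S$ of $\Pi$ is realized by some $\gamma$ with $y_x\langle\gamma,(1,x)\rangle>0$ for all $x\in S$. To see this, decrease $\gamma_0$ slightly. Rescale so that $\|\gamma\|_\infty=1$. Since there are finitely many patterns, there is one $\delta>0$ such that, for each pattern, the polytope
$$\{\gamma\in[-1,1]^{d+1}:\ \gamma_c=s,\ \ y_x\langle\gamma,(1,x)\rangle\ge\delta\ \text{ for all }x\in S\}$$
is nonempty for some coordinate $c$ and sign $s$.

Any vertex of this polytope realizes the pattern $y$. It lies on a line obtained by intersecting $\{\gamma_c=s\}$ with $d-1$ of the $2r+2d+2$ hyperplanes $\{\langle\gamma,(1,x)\rangle=\pm\delta\}$ and $\{\gamma_{c'}=\pm1\}$. There are at most $2(d+1)(2r+2d+2)^{d-1}$ such lines. Along a line, $\langle\gamma,(1,x)\rangle$ is affine for every $x\in\mathcal X$, so the corresponding rules form a pencil. ∎

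### A.2 Proof of Lemma 2

(a) Take $K=\langle\pi(X)-\pi'(X),Z\rangle$. Then $\mathbb EK=0$, $\mathbb E[KZ]=\pi(X)-\pi'(X)$, and $\mathbb EK^2=\|\pi(X)-\pi'(X)\|_2^2$.

(b) Let $u$ be the assignment vector of the last rule in the pencil. Number the units in the order in which they first take the value $u_i$. Each rule in the pencil then assigns $u_i$ to the first $r$ units and $-u_i$ to the others, for some $r\in\{0,\dots,n\}$.

For each level $k=0,\dots,\ell-1$, cut $[n]$ into consecutive blocks of length $2^k$, the last possibly shorter. The top level has the single block $[n]$. By the binary expansion of $r$, the set $[r]$ is a disjoint union of a family $\mathcal D$ of blocks, at most one from each level.

Draw a level uniformly, and give its blocks $D$ independent fair signs $\xi_D$. Set $Z_i=u_i\xi_D$ for $i\in D$. Let $k_D=\ell\xi_D$ if $D$ belongs to the drawn level, and $k_D=0$ otherwise. Then $\mathbb Ek_D=0$, $\mathbb EZ=0$, and $\mathbb E[k_DZ_i]=u_i\mathbb 1\{i\in D\}$. Hence
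$$K=1-k_{[n]}+2\sum_{D\in\mathcal D}k_D$$
satisfies $\mathbb EK=1$, $\mathbb E[KZ]=\pi(X)$ and $|K|\le1+2\ell\le3\ell$. ∎

### A.3 Proof of Lemma 3

Call an elementary tensor *open on $J$*, with $|J|=j$, if two conditions hold:

- its factors $\tau_b$, $b\in J$, are rules among $\pi^{(j+1)},\dots,\pi^{(B+1)}$;
- its other factors are one difference of each level $j+1,\dots,B$.

The tensor $\pi^{\otimes B}$ is open on $[B]$. For $j\ge1$, telescope the factors in $J$:
$$\bigotimes_{b\in J}\tau_b=\bigotimes_{b\in J}\pi^{(j)}+\sum_{c\in J}\Bigl(\bigotimes_{b\in J,\,b<c}\pi^{(j)}\Bigr)\otimes(\tau_c-\pi^{(j)})\otimes\Bigl(\bigotimes_{b\in J,\,b>c}\tau_b\Bigr).$$
The first term has the form required for $\mathcal T_J(\pi)$. The term indexed by $c$ is open on $J\setminus\{c\}$, and we expand it in the same way. A tensor that is open on the empty set already has the form required for $\mathcal T_\emptyset(\pi)$. Each set $J$ is reached once for each ordering of its complement, which gives $(B-|J|)!$ terms. ∎

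### A.4 Proof of Theorem 1

**Step 1: one period.** Fix a lag with slots $I$, write $\beta=|I|$, and condition on the past and the current covariates $X$. Let $q$ be a function on the cube of degree at most $\beta$, extended multilinearly to $\mathbb R^n$. Let $F$ be the symmetric $\beta$-linear form on $\mathbb R^{n+1}$ with $F((1,w),\dots,(1,w))=q(w)$.

The polarization identity states that, for any $z_b\in\mathbb R^n$,
$$F\bigl((1,z_b)_{b\in I}\bigr)=\sum_{\emptyset\ne A\subseteq I}c_A\;q\Bigl(\frac1{|A|}\sum_{b\in A}z_b\Bigr).\tag{3}$$
Taking $q\equiv1$ gives $\sum_Ac_A=1$.

Given the probes and $A$, the coordinates of the assigned vector $W$ are independent with mean $|A|^{-1}\sum_{b\in A}Z_b$. Since $q$ is multilinear, (3) gives $\mathbb E[\omega\,q(W)\mid(Z_b)_{b\in I}]=F((1,Z_b)_{b\in I})$. The probes are independent. So if $K_b(\nu_b)$ represents $\nu_b$ for each $b\in I$, then
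$$\mathbb E\Bigl[\omega\prod_{b\in I}K_b(\nu_b)\;q(W)\Bigr]=F\bigl((\nu_b[X])_{b\in I}\bigr).\tag{4}$$

Define a linear map $\Lambda$ from $\mathbb V^{\otimes I}$ to formal linear combinations of mixtures. For rules $\tau_b$, set
$$\Lambda\Bigl(\bigotimes_{b\in I}\tau_b\Bigr)=\sum_{\emptyset\neq A\subseteq I}c_A\cdot\operatorname{mix}(\tau_b:b\in A).$$
This map does not depend on $X$ or $q$. Each mixture involves at most $\beta$ rules, and $\Lambda(\pi^{\otimes I})=\pi$.

By (3) with $z_b=\tau_b(X)$ and by multilinearity, the right side of (4) equals $\mathbb E_{w\sim\Lambda(\otimes_b\nu_b)}\,q(w)$. Here the expectation is extended linearly to formal combinations.

**Step 2: unbiasedness in case (a).** Extend $Q_t^{\tau_1,\dots,\tau_m}$ multilinearly in its superscripts. Fix $J$ and $\nu\in\mathcal T_J(\pi)$, and condition on drawing $J$ and $L=L_{|J|}(\pi)$. By Lemmas 2 and 3, each $K_b(\nu_b)$ represents $\nu_b$. Put
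$$\Lambda_m=\Lambda\Bigl(\bigotimes_{b\in I_m}\nu_b\Bigr),\qquad U_m=\omega_m\prod_{b\in I_m}K_b(\nu_b).$$

We claim that, given everything before the draws at lag $m$, the mean of $U_m\cdots U_1\bar Y_t$ is $Q_t^{\Lambda_1,\dots,\Lambda_m}(H_{t-m})$. The case $m=0$ is the definition of $Q_t$. If the claim holds for $m-1$, the mean in question equals that of $U_m\,q(W_{t-m+1})$, where
$$q(w)=Q_t^{\Lambda_1,\dots,\Lambda_{m-1}}(H_{t-m}^w).$$
By Assumption 3, $q$ is a linear combination of polynomials of degree at most $\beta_m$. Step 1 and the recursion defining $Q_t$ prove the claim for $m$.

For $m=M$, the result $Q_t^{\Lambda_1,\dots,\Lambda_M}(h)$ is a linear functional $\Psi(\nu_1\otimes\dots\otimes\nu_B)$, and $\Psi$ does not depend on $J$ or $L$. The factor $2^B|\mathcal L_{|J|}|$ in (2) cancels the probability of drawing $J$ and $L_{|J|}(\pi)$. Lemma 3 therefore gives
$$\mathbb E[\rho(\pi)\bar Y_t]=\sum_J\sum_{\nu\in\mathcal T_J(\pi)}\Psi(\nu_1\otimes\dots\otimes\nu_B)=\Psi(\pi^{\otimes B})=Q_t^{\pi,\dots,\pi}(h).$$

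**Step 3: second moment in case (a).** We have $|\omega_m|\le2^{\beta_m}\beta_m^{\beta_m}/\beta_m!\le(2e)^{\beta_m}$.

The two rules in a level-$l$ difference disagree with $P$-probability at most $2n_l/n$. By Assumption 4, they disagree on at most $3\sigma n_l$ units, whatever covariates occur. By Lemma 2, the corresponding weight has conditional second moment at most $12\sigma n_l$. Each pencil weight has square at most $9\ell^2$.

Condition successively on the lags, and use the independence of the probes within a lag. For $|J|=j$ this gives
$$\mathbb E\Bigl[\prod_bK_b(\nu_b)^2\Bigm|J,\ L=L_j(\pi)\Bigr]\le(12\sigma\ell^2)^B\prod_{l>j}n_l .$$
Each list $\mathcal T_J(\pi)$ has at most $B^B$ terms, and $|\mathcal L_j|\le C_\Pi\ell^\kappa(n/n_j)^\kappa$. By Minkowski's inequality and (1),
$$\mathbb E\rho(\pi)^2\le\sum_J2^B|\mathcal L_{|J|}|\,(2e)^{2B}B^{2B}(12\sigma\ell^2)^B\prod_{l>|J|}n_l\le C_\Pi\ell^\kappa\,(192e^2\sigma B^2\ell^2)^B\,n^{\alpha_{\kappa+1}(B)}.$$
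Since $192e^2<1500$, this proves (a).

**Step 4: case (b).** Consider the one-period episode at lag $m$, conditional on the past and the current covariates $X$. The empirical distribution of $X$ satisfies the inequality of Assumption 4 for $X$ itself, with $\sigma=1$. Step 3 gives $\mathbb E\rho_m(\pi)^2\le\Gamma(\beta_m,1)$.

For any $q$ of degree at most $\beta_m$, equation (4) and Lemma 3 give
$$\mathbb E[\rho_m(\pi)q(W)]=F(\pi[X],\dots,\pi[X])=q(\pi(X)).$$
Apply this for $m=1,\dots,M$ with $q(w)=Q_t^{\pi_1,\dots,\pi_{m-1}}(H_{t-m}^w)$, which has degree at most $\beta_m$ by Assumption 2. This proves unbiasedness. The second-moment bounds multiply under successive conditioning. ∎

## B Proof of the regret bound

Let $\mathcal F_t$ be generated by the design's random draws through period $t$, and write $V_t=Q_t^{\boldsymbol\pi}(H_{t-M})$. The event $E_t$ depends only on the restart coins in periods $t-M+1,\dots,t$, so it is independent of $\mathcal F_{t-M}$. By Theorem 1 and $|\bar Y_t|\le1$,
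$$\mathbb E[G_t\mid\mathcal F_{t-M}]=V_t,\qquad\mathbb E[G_t^2\mid\mathcal F_{t-M}]\le eM\Gamma.$$

The function $\varphi$ satisfies $e^{\pm\varphi(x)}\le1\pm x+x^2/2$. Hence the $\mathcal F_t$-measurable variables
$$D_t^\pm(\boldsymbol\pi)=\pm\{\varphi(\lambda G_t)-\lambda V_t\}-\lambda^2eM\Gamma/2$$
satisfy $\mathbb E[\exp D_t^\pm\mid\mathcal F_{t-M}]\le1$.

By successive conditioning, the sum of the $D_t^\pm$ over any residue class modulo $M$ has exponential moment at most 1. Convexity then gives $\mathbb E\exp(M^{-1}\sum_tD_t^\pm)\le1$. By Jensen's inequality,
$$\mathbb E\max_{\boldsymbol\pi,\pm}\sum_tD_t^\pm(\boldsymbol\pi)\le M\log(2|\mathcal P|).$$
Dividing by $\lambda T_M$ yields
$$\mathbb E\max_{\boldsymbol\pi}|\hat V(\boldsymbol\pi)-V(\boldsymbol\pi)|\le\frac{M\log(2|\mathcal P|)}{\lambda T_M}+\frac{\lambda eM\Gamma}2=M\sqrt{\frac{2e\Gamma\log(2|\mathcal P|)}{T_M}}.$$
Finally, the maximizer of $\hat V$ has regret at most $2\max_{\boldsymbol\pi}|\hat V-V|$. This proves Theorem 2. ∎

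## C Proofs of the lower bounds

Throughout this appendix the covariates are constant over time. A policy is then a sequence of $M$ assignment vectors, and Assumption 4 holds with $\sigma=1$.

### C.1 Reduction to a two-point problem

Let $f:(\{-1,1\}^n)^M\to[-1,1]$, and write $f_t=f(W_t,\dots,W_{t-M+1})$. Let $\xi_1,\dots,\xi_T$ be independent and uniform on $[-1,1]$. For $|\epsilon|\le1/2$, give every unit the outcome
$$Y_t=\xi_t+\epsilon(1-|\xi_t|)f_t\quad(t\ge M),\qquad Y_t=\xi_t\quad(t<M).\tag{5}$$

For each value of $\xi$, these are fixed potential outcomes in $[-1,1]$. If $f$ has degree at most $\beta_m$ in its $m$-th argument for every $m$, they satisfy Assumptions 2 and 3, even unit by unit. This is because later assignments under any rule or mixture do not depend on earlier treatments.

Given a design, let $\mu$ be the law of the window $(W_t,\dots,W_{t-M+1})$ when $\epsilon=0$, averaged over $t=M,\dots,T$. It does not depend on $f$.

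**Lemma 4.** *Suppose that $\int f^2d\mu\le1/G$ and that $\max_{\mathcal P}f-\min_{\mathcal P}f\ge c_0$, where $c_0\in(0,1]$. Then every learner has expected regret at least $\frac{c_0^2}{160}\min\{1,\sqrt{G/T_M}\}$ for some potential outcomes of the form (5).*

**Proof.** Put $\epsilon=\frac{c_0}{20}\min\{1,\sqrt{G/T_M}\}$. Let $\mathbb P_+,\mathbb P_-,\mathbb P_0$ be the laws of the data under $\epsilon,-\epsilon,0$, with $\xi$ random.

With $a=\pm\epsilon f_t$, the conditional density of $Y_t$ is $1/\{2(1+a)\}$ on $[-1,a]$ and $1/\{2(1-a)\}$ on $[a,1]$. The Kullback–Leibler divergence from the uniform density to this one is
$$\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)\le a^2.$$
By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\epsilon^2T_M/G$ for any adaptive design. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\epsilon\sqrt{2T_M/G}$.

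Let $\zeta=T_M^{-1}\sum_{t\ge M}(1-|\xi_t|)$, which has mean $1/2$, and let $\hat f=f(\hat{\boldsymbol\pi})\in[-1,1]$. Under $\pm\epsilon$ the regret is $\epsilon\zeta\{\max_{\mathcal P}(\pm f)\mp\hat f\}$. The two expected regrets therefore sum to at least
$$\epsilon\bigl\{c_0/2-\mathbb E_+[\zeta\hat f]+\mathbb E_-[\zeta\hat f]\bigr\}.$$

The statistic $\hat\zeta=T_M^{-1}\sum_{t\geq M}(1-|Y_t|)$ is a function of the data. It lies in $[0,1]$ and is within $\epsilon$ of $\zeta$. Hence
$$\mathbb E_+[\zeta\hat f]-\mathbb E_-[\zeta\hat f]\le2\epsilon+2\,\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\epsilon+3\epsilon\sqrt{T_M/G}\le c_0/4.$$
So one of the two expected regrets is at least $\epsilon c_0/8$. The same is then true for some fixed value of $\xi$. ∎

### C.2 A smoothing inequality for random slabs

Let $k\ge d$ be odd. Let $\chi$ be a smooth even function that equals 1 on $[-\frac12,\frac12]$ and 0 outside $[-1,1]$. Define
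$$\psi(x)=-\frac{\mathrm d^k}{\mathrm dx^k}\Bigl\{\frac{x^{k-1}\chi(x)}{(k-1)!}\Bigr\}.$$
Then $\psi$ is smooth and odd, it is supported on $\frac12\le|x|\le1$, and $\int\psi(x)\operatorname{sign}(x)\,dx=2$. Its Fourier transform vanishes to order at least $k$ at zero and decays rapidly. Therefore
$$|\hat\psi(\tau)|^2\le C|\tau|^{d-1}(1+\tau^2)^{-d}.\tag{6}$$

**Lemma 5.** *Let $p_i=(y_i,\zeta_i)\in\mathbb R^{d-1}\times\mathbb R$ be finitely many points. Let $w_i\in[-1,1]$, $N>0$ and $\eta\in(0,1]$. If $(u,r)$ is uniform on $[-\eta,\eta]^d$, then*
$$\mathbb E\Bigl\{\sum_iw_i\,\psi\bigl(N(\zeta_i-r-\langle u,y_i\rangle)\bigr)\Bigr\}^2\le\frac{C_{d,\eta}}N\sum_{i,i'}e^{-N\|p_i-p_{i'}\|_1}.$$

**Proof.** Let $S(\xi)=\sum_iw_ie^{\mathrm i\langle\xi,p_i\rangle}$. Enlarge the range of integration to $r\in\mathbb R$ and $\|u\|_\infty\le1$. By Plancherel's theorem in $r$, the left side is at most
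$$\frac C{N^2}\int_{\|u\|_\infty\le1}\int_{\mathbb R}|\hat\psi(\tau/N)|^2\,|S(-\tau u,\tau)|^2\,d\tau\,du.$$
Substitute $\xi=(-\tau u,\tau)$. Then $du\,d\tau=|\tau|^{-(d-1)}d\xi$, and $|\xi_c|\le|\tau|$ for every coordinate $c$. By (6), the display is at most
$$\frac C{N^{d+1}}\int_{\mathbb R^d}|S(\xi)|^2\prod_{c=1}^d\frac1{1+\xi_c^2/N^2}\,d\xi=\frac{C\pi^d}N\sum_{i,i'}w_iw_{i'}\,e^{-N\|p_i-p_{i'}\|_1}.$$
The equality uses $\int e^{\mathrm i\xi x}(1+\xi^2/N^2)^{-1}d\xi=\pi Ne^{-N|x|}$. Since $|w_iw_{i'}|\le1$, the claim follows. ∎

### C.3 Nested slabs

The next lemma produces $B$ linear functions of the treatments. All of them are bounded away from zero at one hidden linear rule, but their product is small in mean square at every assignment. The $j$-th function lives on a random slab inside the previous slab. After rescaling, the same problem recurs there with fewer units.

Put $\theta=1-1/d$ and $n_j=n^{\theta^j}$.

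**Lemma 6.** *Fix $d\ge2$ and $B\ge1$. There are constants $c_1\in(0,1]$ and $C$ such that, for all sufficiently large $n$, independent uniform covariates on $[0,1]^d$ have the following property with probability at least $0.9$.*

*There is a joint distribution of a linear rule, with assignment vector $s$, and vectors $a_1,\dots,a_B\in\mathbb R^n$ such that:*

1. *$\|a_j\|_1\le1$ and $\langle a_j,s\rangle\ge c_1$ for every $j$, almost surely;*
2. *for every $j\le B$ and all $w_1,\dots,w_j\in\{-1,1\}^n$,*
$$\mathbb E\prod_{l=1}^j\langle a_l,w_l\rangle^2\le Cn^{-\alpha_d(j)}.$$

**Proof.** *Construction.* Write the covariates of unit $i$ as $(y_i,z_i)\in[0,1]^{d-1}\times[0,1]$. Put
$$\delta_j=n_j/n,\qquad N_j=\delta_{j-1}/\delta_j=n_{j-1}^{1/d},\qquad\eta=1/(4dB).$$
Take $n$ large enough that $N_j\ge4$ for $1\le j\le B$.

Let $(u_j,r_j)$ be independent and uniform on $[-\eta,\eta]^d$, independently of the covariates. Define affine functions by
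$$g_0\equiv\tfrac12,\qquad g_j(y)=g_{j-1}(y)+\delta_{j-1}(r_j+\langle u_j,y\rangle).$$
On $[0,1]^{d-1}$ we have $|g_l-g_j|\le\delta_j/4$ whenever $0\le j\le l\le B$. In particular $|g_j-\frac12|\le\frac14$. For $j\ge1$ we also have $\delta_j\le\frac14$, so the slab $\{|z-g_j(y)|\le\delta_j\}$ lies in the unit cube.

The hidden rule treats unit $i$ when $z_i>g_B(y_i)$. Let $s$ be its assignment vector, and set
$$\tilde a_j(i)=\frac1{n_j}\,\psi\Bigl(\frac{z_i-g_j(y_i)}{\delta_j}\Bigr).$$

*Correlation with the hidden rule.* On the support of $\tilde a_j$ we have $|z_i-g_j(y_i)|\ge\delta_j/2$. Since $|g_B-g_j|\le\delta_j/4$, it follows that $s_i=\operatorname{sign}(z_i-g_j(y_i))$ there.

Given $g_1,\dots,g_B$, the quantity $\langle\tilde a_j,s\rangle$ is thus a sum of $n$ independent terms. Its mean is $\int\psi\operatorname{sign}=2$, and its variance is at most $n_j^{-1}\int\psi^2$. Similarly, $\mathbb E\|\tilde a_j\|_1=\int|\psi|$.

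*Spread within the previous slab.* Define
$$\zeta_{ji}=\frac{z_i-g_{j-1}(y_i)}{\delta_{j-1}},\qquad p_{ji}=(y_i,\zeta_{ji}),\qquad S_j=\{i:|\zeta_{ji}|\le\tfrac12\},$$
$$\mathcal E_j=\sum_{i,i'\in S_j}e^{-N_j\|p_{ji}-p_{ji'}\|_1}.$$
These quantities are determined by the covariates and $g_{j-1}$.

Given $g_{j-1}$, each unit belongs to $S_j$ independently with probability $\delta_{j-1}$. If it does, $p_{ji}$ is uniform on a unit cube. Hence
$$\mathbb E\,\mathcal E_j\le n_{j-1}+n_{j-1}^2(2/N_j)^d=(1+2^d)\,n_{j-1}.$$

*The good event.* Let $\mathcal G$ be the event that, for all $1\le j\le B$,
$$\langle\tilde a_j,s\rangle\ge1,\qquad\|\tilde a_j\|_1\le C_0,\qquad\mathcal E_j\le C_0n_{j-1}.$$
By the inequalities of Chebyshev and Markov, $\mathbb P(\mathcal G)\ge0.97$ for a suitable $C_0=C_0(d,B)\geq1$ and all large $n$. By Markov's inequality again, with probability at least $0.9$ the covariates satisfy $\mathbb P(\mathcal G\mid\text{covariates})\ge1/2$. Fix such covariates.

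*The product bound.* We have
$$\tilde a_j(i)=n_j^{-1}\psi\bigl(N_j(\zeta_{ji}-r_j-\langle u_j,y_i\rangle)\bigr).$$
This vanishes unless $|\zeta_{ji}|\le d\eta+1/N_j\le\frac12$, so $\tilde a_j$ is supported on $S_j$. On the event $\mathcal E_j\le C_0n_{j-1}$, Lemma 5 therefore gives, for every $w$,
$$\mathbb E\bigl[\langle\tilde a_j,w\rangle^2\mid g_1,\dots,g_{j-1}\bigr]\le\frac{C\,n_{j-1}}{N_j\,n_j^2}=\frac C{n_j}.$$

Now bound $\mathbb 1_{\mathcal G}$ by $\prod_{l\le j}\mathbb 1\{\mathcal E_l\le C_0n_{l-1}\}$. Integrate out $(u_l,r_l)$ in the order $l=j,j-1,\dots,1$. This gives
$$\mathbb E\Bigl[\mathbb 1_{\mathcal G}\prod_{l\le j}\langle\tilde a_l,w_l\rangle^2\Bigr]\le\prod_{l\le j}\frac C{n_l}=C^j\,n^{-\alpha_d(j)}.$$
Conditioning on $\mathcal G$ at most doubles this bound. The lemma follows with $a_j=\tilde a_j/C_0$ and $c_1=1/C_0$. ∎

### C.4 Proof of Theorem 3

Fix covariates with the property in Lemma 6.

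For the time-invariant class, draw $(s,a_1,\dots,a_B)$ from Lemma 6. Put
$$f(w_1,\dots,w_M)=\prod_{m=1}^M\prod_{b\in I_m}\langle a_b,w_m\rangle,\qquad\boldsymbol\pi^\circ=(s,\dots,s).$$

For the lag-specific class, draw $M$ independent copies $(s^m,a_1^m,\dots,a_B^m)$. Put
$$f(w_1,\dots,w_M)=\prod_{m=1}^M\prod_{l=1}^{\beta_m}\langle a_l^m,w_m\rangle,\qquad\boldsymbol\pi^\circ=(s^1,\dots,s^M).$$

In both cases $\boldsymbol\pi^\circ\in\mathcal P$, $|f|\le1$, and $f$ has degree at most $\beta_m$ in $w_m$. Lemma 6 gives
$$f(\boldsymbol\pi^\circ)\ge c_1^B,\qquad\max_{w_1,\dots,w_M}\mathbb E\,f(w_1,\dots,w_M)^2\le Cn^{-\alpha}.$$

Now fix any design, with its measure $\mu$, and any policy $\boldsymbol\pi'\in\mathcal P$. Neither depends on $f$, so
$$\mathbb E\Bigl[\int f^2d\mu+f(\boldsymbol\pi')^2\Bigr]\le2Cn^{-\alpha}.$$
Choose a realization of $f$ for which the bracket is at most $2Cn^{-\alpha}$. For large $n$ it has $|f(\boldsymbol\pi')|\le c_1^B/2$, so $\max_{\mathcal P}f-\min_{\mathcal P}f\ge c_1^B/2$. Lemma 4 with $c_0=c_1^B/2$ and $G=n^\alpha/(2C)$ completes the proof. ∎

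### C.5 Proof of Proposition 1

(a) Sort the units by their last coordinate. Form $B$ consecutive groups of size $\lfloor n/B\rfloor$, starting from the lowest. For $b\in I_m$, let $\bar w_b$ be the mean of $w_m$ over group $b$, and put $f=\prod_b\bar w_b$.

Under fair coins, $\int f^2d\mu=\lfloor n/B\rfloor^{-B}$. Treating everyone gives $f=1$. Treating everyone except the first group is also a linear rule, and it gives $f=-1$. Apply Lemma 4 with $c_0=1$.

(b) For points in general position, $|\Pi|=2\sum_{k=0}^d\binom{n-1}k$, which is of order $n^d$ (Cover, 1965).

For any design, some $\pi\in\Pi$ satisfies $\mu\{w_1=\pi(X)\}\le1/|\Pi|$. Lemma 4 with $f=\mathbb 1\{w_1=\pi(X)\}$ gives the lower bound.

For the upper bound, let each episode follow one uniformly drawn rule for all $M$ periods. Put $\rho(\pi)=|\Pi|$ if $\pi$ was drawn, and $\rho(\pi)=0$ otherwise. This weight is unbiased without any outcome model and has second moment $|\Pi|$. The argument of Appendix B then applies with $\Gamma=|\Pi|$. ∎
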